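\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{mechanism}{Mechanism}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\supp}{supp}

\title{Sybil-proof Answer Querying:\\ Mixed Double Geometric Mechanisms and Tight Collusion Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A requester searches a social network for an answer and rewards the agents who deliver it. Zhang, Zhang and Zhao characterized the double geometric mechanism (DGM) by six properties, assuming a query tree, rewards that depend only on positions on the winning path, and a base condition. We remove these three assumptions. When the requester has one neighbour, a mechanism on directed graphs is individually rational, Sybil-proof and immune to collusion between an agent and her immediate dominator if and only if it pays a mixture of DGMs to the agents who are indispensable for the answer. Mechanisms are taken to be anonymous, to ignore backward invitations and to pay nothing without an answer. For any number of neighbours, we characterize all such mechanisms on trees, and on directed graphs all that satisfy a frugality condition. We also determine exactly which approximations of collusion-proofness are achievable by Sybil-proof path mechanisms with positive rewards. If pairs cannot gain, the ratio grows exponentially with the group size. If pairs may gain a factor $1+\epsilon$, every superpolynomial growth rate is achievable and no polynomial rate is.
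\end{abstract}

\section{Introduction}
Online social networks allow a question to travel far beyond the person who asked it. To use this reach, a requester has to reward the agents who forward the question as well as the agent who answers it~\cite{kr,pickard}. Such rewards invite two opposite manipulations. In a Sybil attack, one agent poses as several and collects several rewards. In a collusion, several agents pose as one and collect the reward for a shorter path.

Zhang, Zhang and Zhao~\cite{zzz} studied both manipulations in dominant strategies. Their double geometric mechanism (DGM) pays $\delta(1-\alpha)^{j-1}\alpha^{n-j}$ to the $j$-th agent on a winning path of length $n$. Their main theorem considers path mechanisms on trees that are incentive compatible, strongly individually rational, budget constrained, Sybil-proof, 2-collusion-proof and $\rho$-split secure. It adds a \emph{base condition}, namely that the two rewards on a path of length two have ratio exactly $\rho$, and concludes that the mechanism is a DGM with $\alpha=\rho/(1+\rho)$. They also showed that $m+1$ colluding agents gain a factor of at most $2^m$. They left two problems open: a characterization on directed graphs, and the gap between constant and exponential approximations of collusion-proofness.

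In this paper, we strengthen their characterization and address both problems. Throughout, mechanisms are anonymous, pay nothing without an answer, and ignore backward invitations, which never occur on trees. A colluding pair consists of an agent and her immediate dominator, who on a tree is her parent.
\begin{itemize}
\item \emph{Without the base condition}, the path mechanisms with the six properties are exactly the mixtures of DGMs over $\alpha\in[\rho/(1+\rho),1]$ that give positive weight to $\alpha<1$ (Theorem~\ref{thm:path}).
\item \emph{Without the path and tree assumptions}, three properties still force a mixture of DGMs when the requester has one neighbour. These are individual rationality, Sybil-proofness (which here includes incentive compatibility) and 2-collusion-proofness. The network may contain cycles and many answers, and rewards may a priori depend on all of it. This is our main result (Theorem~\ref{thm:main}).
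\item \emph{For any number of neighbours}, we characterize all mechanisms with these three properties on trees (Theorem~\ref{thm:tree}). On directed graphs, we characterize those that are frugal, meaning that they do not pay a dispensable agent whose immediate dominator is the requester (Theorem~\ref{thm:graph}).
\item \emph{For larger groups}, we give a necessary and sufficient condition for a sequence of approximation ratios to be achievable by a Sybil-proof path mechanism with positive rewards (Theorem~\ref{thm:frontier}). One explicit mechanism replaces $2^m$ by $m^{O(\log m)}$ while letting pairs gain a factor of at most $1+\epsilon$. If the mechanism must also be $\rho$-split secure and pay the winner most, then a DGM is exactly optimal for every group size (Theorems~\ref{thm:tc} and~\ref{thm:ratio}).
\end{itemize}

\subsection{Related Work}
Query incentive networks originate with Kleinberg and Raghavan~\cite{kr}. Cebrian et al.~\cite{cebrian} analysed split contracts in this model, and Chen et al.~\cite{chen13} obtained Sybil-proofness in expectation over a random tree.

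For dominant strategies, Nath et al.~\cite{nath} proved that positive rewards, Sybil-proofness and collusion-proofness are incompatible. They relaxed Sybil-proofness and asked what happens if collusion-proofness is relaxed instead. Theorem~\ref{thm:frontier} answers this question. After~\cite{zzz}, Zhang and Tang~\cite{zt} embedded the DGM in a larger geometric family, and proposed a second mechanism that gives up exact Sybil-proofness. The Sybil-proof members of their family are split secure and pay the winner most, so their collusion ratios are exponential by Theorem~\ref{thm:tc}.

Several of our tools are borrowed. The step from the Pascal recursion to a mixing measure is Hausdorff's moment theorem~\cite{hausdorff}, and the same representation describes the semivalues of Dubey, Neyman and Weber~\cite{dnw}. Theorem~\ref{thm:path} is an application of this classical idea. Rewarding dominators comes from diffusion auctions~\cite{li}. Our model of Sybil attacks on graphs is that of Chen et al.~\cite{chen22}, who also observed that an attacker's identities are consecutive on a dominator sequence. Zheng et al.~\cite{zheng} noted that incentive compatibility and Sybil-proofness force a zero reward on an invitee who could be fake. We reuse that argument, and combine it with collusion constraints to determine the other rewards.

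Section~\ref{sec:model} sets up the model and Section~\ref{sec:imp} proves lower bounds on the gain from collusion. Section~\ref{sec:mix} contains the characterizations and the matching upper bounds. Section~\ref{sec:con} concludes.

\section{The Model}\label{sec:model}
A \emph{query network} $G$ is a finite directed graph without loops or parallel edges. It has a requester $r$ with no incoming edge and a sink $t$ with no outgoing edge, and $(r,t)$ is not an edge. The other vertices are \emph{agents}, and each of them is reachable from $r$. An edge into an agent is an invitation, and an edge $(u,t)$ means that $u$ offers the answer. We write $s(u)$ for the set of out-neighbours of $u$. The network is \emph{answered} if $t$ is reachable, and \emph{single-entry} if $|s(r)|=1$. Paths have no repeated vertices. The \emph{line} $L_n$ consists of one path from $r$ to $t$ through $n$ agents.

We consider three \emph{domains}: the class $\mathcal G$ of all networks, the class $\mathcal T$ of trees, in which every agent has exactly one incoming edge, and the class $\mathcal T_1$ of trees with at most one answering agent.

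A vertex $u$ \emph{dominates} a reachable vertex $v$ if every $r$--$v$ path contains $u$. The dominators of $v\ne r$ occur in the same order on all such paths. The last one before $v$ is the \emph{immediate dominator} $p(v)$, and the dominators of $v$ are $v$ and the dominators of $p(v)$~\cite{lt}. On a tree, $p(v)$ is the parent of agent $v$. Let $D(u)$ be the set of agents dominated by an agent $u$, including $u$. Every edge entering $D(u)$ ends at $u$.

In an answered network, the agents who dominate $t$ are called \emph{critical}. We list them in order as $c_1,\dots,c_n$, where $n=0$ is possible, and put $c_{n+1}=t$. On $\mathcal T_1$ they form the winning path. An invitation $(u,v)$ is \emph{backward} if $u\in D(c)$ and $v\notin D(c)\setminus\{c\}$ for some critical agent $c$. Trees have no backward invitations. Let $G^\circ$ be $G$ with all backward invitations deleted. They play no part in finding the answer.

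\begin{lemma}\label{lem:back}
If $G$ is answered, then $G^\circ$ is a network with the same agents, the same $r$--$t$ paths and the same sets $D(c_j)$. In particular, it has no backward invitations.
\end{lemma}
\begin{proof}
Let $z$ be a vertex, and let $c_1,\dots,c_\ell$ be the critical agents dominating it. Take an $r$--$z$ path avoiding $c_{\ell+1}$, or any $r$--$z$ path if $\ell=n$. It contains no $c_i$ with $\ell<i\le n$. Suppose its edge $(y,y')$ is backward because of $c_i$. Then $c_i$ lies on the path at or before $y$, so $i\le\ell$ and the part from $y'$ to $z$ avoids $c_i$. Since $y'\neq c_i$, we have $y'\notin D(c_i)$, so some $r$--$y'$ path also avoids $c_i$. This contradicts the fact that $c_i$ dominates $z$. Hence every such path survives in $G^\circ$. As deleting edges cannot destroy dominance, the claims follow.
\end{proof}

\begin{definition}\label{def:mech}
A \textbf{mechanism} on a domain gives a reward $x_u(G)\in\mathbb R$ to every agent $u$ of every network $G$ in the domain. It is invariant under renaming the agents, pays nothing in unanswered networks, and satisfies $x_u(G)=x_u(G^\circ)$. It is \textbf{individually rational (IR)} if all rewards are nonnegative, and \textbf{budget constrained (BC)} if the total reward is bounded by a constant.
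\end{definition}

The next two properties are required whenever both networks involved belong to the domain.

\begin{definition}
In an \textbf{attack}, an agent $u$ takes a set $S$ consisting of herself and finitely many new identities, and replaces her outgoing edges by any set of edges from $S$ to $S\cup s(u)$. Unreachable agents are then removed, giving a network $G'$. A mechanism is \textbf{Sybil-proof (SP)} if the total reward of $S$ in $G'$ never exceeds $x_u(G)$. The special case $S=\{u\}$, in which $u$ only withholds invitations or her answer, is \textbf{incentive compatibility (IC)}.
\end{definition}

\begin{definition}
Suppose that $v$ and $u=p(v)$ are both agents. The network $G/v$ is obtained by deleting $v$ and adding edges from $u$ to all of $s(v)\setminus\{u\}$. A mechanism is \textbf{2-collusion-proof (2-CP)} if $x_u(G/v)\le x_u(G)+x_v(G)$ always holds.
\end{definition}

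Thus $v$ hides behind $u$, who takes over her contacts and her answer.

\begin{lemma}\label{lem:merge}
Passing from $G$ to $G/v$ changes neither reachability from $r$ nor dominance among the remaining vertices.
\end{lemma}
\begin{proof}
Let $u=p(v)$ and $y,z\ne v$. An $r$--$y$ path of $G$ through $v$ visits $u$ earlier. Jumping from $u$ to the successor of $v$ gives a path of $G/v$ on a subset of its vertices.

Conversely, take an $r$--$y$ path of $G/v$. It has at most one new edge $(u,y')$, and if it has none it is a path of $G$. Otherwise, replacing its part up to $u$ by an $r$--$v$ path gives a walk to $y$ in $G$. If the original path avoids $z$, then $z$ does not dominate $u$ in $G$, and hence does not dominate $v$. So this walk can be chosen to avoid $z$.
\end{proof}

\begin{definition}
The \textbf{path mechanism} with \textbf{reward function} $x(j,n)$, $1\le j\le n$, pays $x(j,n)$ to $c_j$ when there are $n$ critical agents, and pays nobody else. It is \textbf{strongly individually rational (SIR)} if $x(j,n)>0$ for all $j\le n$. For $0<\rho<1$, it is \textbf{$\rho$-split secure ($\rho$-SS)} if $x(j,n)\ge\rho x(j+1,n)$ for all $j<n$. It is \textbf{time-critical} if $x(j,n)\le x(n,n)$ for all $j\le n$.
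\end{definition}

On $\mathcal T_1$ these are the definitions of~\cite{zzz}. With several answers, that paper pays along a shortest path instead, and we return to this difference after Theorem~\ref{thm:main}. The following extension of~\cite[Proposition~1]{zzz} shows that SP and 2-CP impose the same conditions on the reward function in both settings.\footnote{The index range in Definition~6 of~\cite{zzz}, read literally, omits the pair that contains the winner. The proof of Theorem~3 there uses this pair, and we include it.} Our results on reward functions therefore apply to both.

\begin{proposition}\label{prop:sp}
On each domain, and on its single-entry part, an IR path mechanism is SP if and only if
\begin{equation}\label{eq:sp}
x(j,n)\ge x(j,n+1)+x(j+1,n+1)\qquad\text{for all }j\le n.
\end{equation}
In that case it is BC, and it is 2-CP if and only if equality always holds in~\eqref{eq:sp}.
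\end{proposition}
\begin{proof}
Both necessity claims follow by comparing $L_n$ and $L_{n+1}$. Now assume~\eqref{eq:sp}. Then $x(j,n)$ is nonincreasing in $n$, and iteration gives
\begin{equation}\label{eq:binom}
x(j,n)\ge\sum_{k=0}^m\binom mk x(j+k,n+m)\ge\sum_{k=0}^m x(j+k,n+m).
\end{equation}
Taking $j=n=1$ proves BC.

Consider an attack by $u$. We may assume that $G'$ is answered, and then so is $G$. If $u$ is not critical, an $r$--$t$ path avoiding her survives, so no member of $S$ is critical in $G'$. Suppose $u=c_j$. Contracting $S$ to $u$ maps paths of $G'$ to walks of $G$, and $S$ can be entered only at $u$. Hence $c_1,\dots,c_n$ remain critical. The $r$--$u$ paths are unchanged, so $u$ is still in position $j$. Every $r$--$t$ path meets $S$ in a single segment starting at $u$. If $m+1$ members of $S$ are critical, they therefore hold positions $j,\dots,j+m$ among $n'\ge n+m$ critical agents. By~\eqref{eq:binom}, they receive at most $x(j,n'-m)\le x(j,n)$.

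Finally, assume equality in~\eqref{eq:sp} and apply Lemma~\ref{lem:merge}. If $v$ is not critical, then $p(v)$ has the same reward in $G$ and $G/v$. If $v=c_{j+1}$, then $p(v)=c_j$ receives $x(j,n-1)=x(j,n)+x(j+1,n)$ in $G/v$.
\end{proof}

Lastly, we measure the gain of $m+1$ consecutive agents who pose as one.

\begin{definition}
The \textbf{collusion ratios} of an SIR path mechanism are
\[
\beta_m=\sup_{1\le j\le n}\ \frac{x(j,n)}{\sum_{k=0}^m x(j+k,n+m)},\qquad m\ge1,
\]
where the supremum is over both $j$ and $n$.
\end{definition}

For an SP mechanism, 2-CP means $\beta_1=1$. It is often convenient to index a reward by the numbers $a,b\ge0$ of critical agents before and after its recipient. We write
\[
f(a,b)=x(a+1,a+b+1),\qquad W_mf(a,b)=\sum_{k=0}^m f(a+k,b+m-k),
\]
so that $\beta_m=\sup_{a,b} f(a,b)/W_mf(a,b)$. We also put $\alpha_\rho=\rho/(1+\rho)$ and $0^0=1$.

\section{Impossibility Results}\label{sec:imp}
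Constant collusion ratios were ruled out in~\cite[Proposition~3]{zzz} under hypotheses that force a DGM. We first show that SIR and SP alone rule out every polynomial.

\begin{theorem}\label{thm:poly}
Every SIR and SP path mechanism has $\beta_m>1$ for all $m\ge2$, and $\log\beta_m/\log m\to\infty$ as $m\to\infty$.
\end{theorem}
\begin{proof}
For $m\ge2$, SIR makes the second inequality in~\eqref{eq:binom} strict, so $\beta_m>1$. Fix $a\ge1$ and let $N=2a+m$. Since $\binom Ni\ge\binom Na$ for $a\le i\le a+m$, Inequality~\eqref{eq:binom} gives
\[
f(0,0)\ge\sum_{i=a}^{a+m}\binom Ni f(i,N-i)\ge\binom Na W_mf(a,a).
\]
Hence
\begin{equation}\label{eq:lower}
\beta_m\ge\frac{f(a,a)}{f(0,0)}\binom{2a+m}{a}\ge\frac{f(a,a)}{f(0,0)\,a!}\,m^a .
\end{equation}
The coefficient of $m^a$ is positive and does not depend on $m$, and $a$ was arbitrary.
\end{proof}

A much larger bound holds if the mechanism is both split secure and time-critical. To state it, let
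\begin{equation}\label{eq:h}
h_m(\alpha)=\sum_{k=0}^m(1-\alpha)^k\alpha^{m-k}
=\sum_{i\ge0}\binom{m+1}{2i+1}2^{2i-m}\Big(\alpha-\frac12\Big)^{2i}.
\end{equation}
The second form comes from expanding $(\alpha^{m+1}-(1-\alpha)^{m+1})/(2\alpha-1)$ around $1/2$. It shows that $h_m$ is a nondecreasing function of $|\alpha-1/2|$, and a strictly increasing one if $m\ge2$.

\begin{theorem}\label{thm:tc}
Every time-critical path mechanism that is SIR, SP and $\rho$-SS satisfies, for all $m\ge1$,
\[
\beta_m\ge\frac1{h_m(\alpha_\rho)}=\frac{(1-\rho)(1+\rho)^m}{1-\rho^{m+1}}.
\]
\end{theorem}
\begin{proof}
We reduce to rewards that are geometric in $a$, using the fixed point argument familiar from Perron--Frobenius theory. Fix $m$, assume $\beta_m<\infty$, and put $\theta=1/\beta_m$. Let $\mathcal F$ be the set of functions $g:\mathbb Z_{\ge0}^2\to[0,1]$ with $g(0,0)=1$ such that, for all $a,b$,
\begin{align*}
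g(a,b)&\ge g(a+1,b)+g(a,b+1), & g(a,b+1)&\ge\rho g(a+1,b),\\
g(a,b)&\le g(a+b,0), & W_mg(a,b)&\ge\theta g(a,b).
\end{align*}
This set contains $f/f(0,0)$, is convex, and is compact in the product topology. Every $g\in\mathcal F$ satisfies
\[
0<\theta\le W_mg(0,0)\le(m+1)g(m,0)\le(m+1)g(1,0).
\]
So $(\Phi g)(a,b)=g(a+1,b)/g(1,0)$ defines a continuous map on $\mathcal F$. It preserves the four inequalities and the normalization, and the first inequality keeps the values in $[0,1]$. Thus $\Phi$ maps $\mathcal F$ to itself.

By Tychonoff's theorem~\cite{tych}, a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. A fixed point $g$ of $\Phi$ satisfies $g(a,b)=q^ag(0,b)$, where $q=g(1,0)$. The first inequality gives $g(0,b)\le(1-q)^b$, and the third gives $g(0,b)\le q^b$. The second gives $\rho q\le g(0,1)\le1-q$, so $q\le1-\alpha_\rho$. By the fourth,
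\[
\theta\le W_mg(0,0)\le\sum_{k=0}^m q^k\min\{q,1-q\}^{m-k}.
\]
If $q\ge1/2$, this sum is $h_m(q)\le h_m(\alpha_\rho)$. If $q<1/2$, it is $(m+1)q^m\le h_m(1/2)\le h_m(\alpha_\rho)$.
\end{proof}

Neither theorem assumes 2-CP. Section~\ref{sec:acp} shows that both are tight.

\section{Mixed Double Geometric Mechanism}\label{sec:mix}
We now introduce the family that appears in all of our characterizations.

\begin{mechanism}
Let $\mu$ be a finite nonnegative Borel measure on $[0,1]$. The \textbf{mixed double geometric mechanism ($\mu$-DGM)} is the path mechanism with
\[
x(j,n)=\int_{[0,1]}(1-\alpha)^{j-1}\alpha^{n-j}\,d\mu(\alpha).
\]
\end{mechanism}

The $(\alpha,\delta)$-DGM of~\cite{zzz} is the case of a single atom of mass $\delta$ at $\alpha\in(0,1)$. The next lemma turns inequalities between rewards into conditions on the support of $\mu$.

\begin{lemma}\label{lem:local}
Let $g$ be continuous on $[0,1]$. Then $\int g(\alpha)(1-\alpha)^a\alpha^b\,d\mu\ge0$ for all integers $a,b\ge0$ if and only if $g\ge0$ on $\supp\mu$.
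\end{lemma}
\begin{proof}
Sufficiency is immediate. For necessity, let $g^-=\max\{-g,0\}$. Its Bernstein polynomials are nonnegative combinations of the functions $(1-\alpha)^a\alpha^b$ and converge uniformly to $g^-$. Hence $0\le\int gg^-\,d\mu=-\int(g^-)^2\,d\mu$, so $g^-$ vanishes on $\supp\mu$.
\end{proof}

\begin{theorem}\label{thm:prop}
Every $\mu$-DGM is IR, IC, BC, SP and 2-CP on each domain. It is SIR if and only if $\mu((0,1))>0$, and it is $\rho$-SS if and only if $\supp\mu\subseteq[\alpha_\rho,1]$.
\end{theorem}
\begin{proof}
The rewards are nonnegative, and $\alpha+(1-\alpha)=1$ gives equality in~\eqref{eq:sp}. So Proposition~\ref{prop:sp} yields the first claim. If $\mu((0,1))>0$, all values $x(j,n)$ are positive, and otherwise $x(2,3)=0$. For split security, apply Lemma~\ref{lem:local} to $g(\alpha)=\alpha-\rho(1-\alpha)=(1+\rho)(\alpha-\alpha_\rho)$.
\end{proof}

We prove the converse first for path mechanisms.

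\begin{theorem}\label{thm:path}
An IR, SP and 2-CP path mechanism is a $\mu$-DGM for a unique $\mu$. In particular, a path mechanism is IC, SIR, BC, SP, 2-CP and $\rho$-SS if and only if it is a $\mu$-DGM with $\supp\mu\subseteq[\alpha_\rho,1]$ and $\mu([\alpha_\rho,1))>0$.
\end{theorem}
\begin{proof}
Equality in~\eqref{eq:sp} reads $f(a+1,b)=f(a,b)-f(a,b+1)$. By induction on $a$,
\[
\sum_{k=0}^a(-1)^k\binom ak f(0,b+k)=f(a,b)\ge0\qquad\text{for all }a,b\ge0.
\]
Hausdorff's theorem~\cite{hausdorff} states that a sequence for which all these alternating sums are nonnegative is the moment sequence of a unique finite nonnegative Borel measure on $[0,1]$. So $f(0,b)=\int\alpha^b\,d\mu$, and the displayed identity gives $f(a,b)=\int(1-\alpha)^a\alpha^b\,d\mu$. The second claim follows from Theorem~\ref{thm:prop}.
\end{proof}

The base condition excludes mechanisms that are far from every DGM. For example, Lebesgue measure on $[\alpha_\rho,1]$ gives all six properties and $x(1,n)=(1-\alpha_\rho^n)/n$, whereas $x(1,n)$ decays exponentially in a DGM. The characterization in~\cite[Theorem~3]{zzz} is the case $\eta=0$ of the following estimate.

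\begin{corollary}
Let a path mechanism be IR, SP, 2-CP and $\rho$-SS, and put $\delta=x(1,1)$ and $\eta=x(1,2)-\rho x(2,2)$. Then for all $j\le n$,
\[
\big|x(j,n)-\delta(1-\alpha_\rho)^{j-1}\alpha_\rho^{n-j}\big|\le\frac{(n-1)\eta}{1+\rho}.
\]
\end{corollary}
\begin{proof}
The measure $\mu$ has mass $\delta$ and is supported in $[\alpha_\rho,1]$, so $\eta=(1+\rho)\int|\alpha-\alpha_\rho|\,d\mu$. The function $(1-\alpha)^{j-1}\alpha^{n-j}$ is $(n-1)$-Lipschitz on $[0,1]$.
\end{proof}

We come to the main result. It makes no assumption on who is paid, and it allows rewards to depend on the entire network.

\begin{theorem}\label{thm:main}
On the single-entry networks of any of the domains $\mathcal T_1$, $\mathcal T$ and $\mathcal G$, a mechanism is IR, SP and 2-CP if and only if it is a $\mu$-DGM. The measure $\mu$ is unique.
\end{theorem}
\begin{proof}
(``$\Leftarrow$'') This is Theorem~\ref{thm:prop}.

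(``$\Rightarrow$'') Let $x(j,n)$ be the reward of the $j$-th agent of $L_n$. By IR, SP and 2-CP, these numbers are nonnegative and satisfy~\eqref{eq:sp} with equality. By Theorem~\ref{thm:path}, they form the reward function of a unique $\mu$-DGM. We show by induction on the number of agents that the mechanism agrees with this $\mu$-DGM on every answered network $G$. By Lemma~\ref{lem:back}, we may assume that $G$ has no backward invitations.

\emph{Step 1: blocks.} The requester's only neighbour is $c_1$. So the agents are partitioned into the blocks $B_j=D(c_j)\setminus D(c_{j+1})$, $1\le j\le n$, where $D(t)=\emptyset$. The only critical agent in $B_j$ is $c_j$.

Every edge $(y,z)$ leaving $B_j$ ends at $c_{j+1}$. Indeed, it is not backward, so $z=t$ or $z\in D(c_j)\setminus B_j$. In both cases $c_{j+1}$ dominates $z$. Since $c_{j+1}$ does not dominate $y$, we get $z=c_{j+1}$. If all blocks are singletons, it follows that $G=L_n$ and we are done. This includes the base case, so assume that some block is larger.

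For $U=B_j\cup\dots\cup B_\ell$ with $|U|>1$, let $G_U$ be obtained by replacing $U$ with the single agent $c_j$, whose only outgoing edge goes to $c_{\ell+1}$. This is a smaller single-entry network in the domain, with critical agents $c_1,\dots,c_j,c_{\ell+1},\dots,c_n$. Agent $c_j$ can turn $G_U$ into $G$ by an attack with $S=U$. By SP and the induction hypothesis,
\begin{equation}\label{eq:block}
\sum_{v\in U}x_v(G)\le x(j,n-\ell+j).
\end{equation}

\emph{Step 2: blocks with several agents.} Let $|B_k|>1$. We claim that $x_{c_k}(G)\ge x(k,n)$.

If $(c_k,c_{k+1})$ is an edge, then $c_k$ can withhold her other edges and obtain $G_{B_k}$. The claim follows from IC and the induction hypothesis.

Otherwise, all out-neighbours of $c_k$ are non-critical members of $B_k$. There are at least two of them, say $v_1$ and $v_2$, because a sole out-neighbour would be critical. Agent $c_k$ both dominates and invites $v_i$, so $p(v_i)=c_k$. By Lemma~\ref{lem:merge}, $G/v_i$ has the same critical agents as $G$. Hence 2-CP and the induction hypothesis give
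\[
x_{c_k}(G)+x_{v_i}(G)\ge x(k,n),\qquad i=1,2.
\]
The case $i=1$, together with IR and~\eqref{eq:block} for $U=B_k$, forces $x_{v_2}(G)=0$. The case $i=2$ then proves the claim.

By the claim, IR and~\eqref{eq:block}, agent $c_k$ receives exactly $x(k,n)$ and the rest of $B_k$ receives nothing. In particular, no non-critical agent of $G$ is paid.

\emph{Step 3: the other critical agents.} Let $j<n$. We have $p(c_{j+1})=c_j$, and in $G/c_{j+1}$ agent $c_j$ is the $j$-th of $n-1$ critical agents. Apply 2-CP and the induction hypothesis to this pair, and apply~\eqref{eq:block} to $U=B_j\cup B_{j+1}$. The two bounds coincide, so
\[
x_{c_j}(G)+x_{c_{j+1}}(G)=x(j,n-1)=x(j,n)+x(j+1,n).
\]
Thus the errors $e_j=x_{c_j}(G)-x(j,n)$ satisfy $e_{j+1}=-e_j$. One of them is zero by Step~2, so all of them are.
\end{proof}

The theorem shows what 2-CP costs: an answering agent who is not critical cannot be paid. Paying along a shortest path does not avoid this. If $c_1$ has two answering children and a DGM breaks the tie uniformly, then $c_1$ and one child expect $x(1,2)+x(2,2)/2$, while merging gives them the larger amount $x(1,1)$.

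The theorem also explains our choice of colluding pairs on $\mathcal G$. Suppose that, in addition, no agent could gain by merging with an invitee. For $2\le j\le n$, add to $L_n$ an agent $v$ with edges $(c_{j-1},v)$, $(c_j,v)$ and $(v,c_{j+1})$. Then $c_j$ and $v$ are unpaid, and hiding $v$ behind $c_j$ restores $L_n$. Hence $x(j,n)=0$, and only the first agent could ever be paid.

\subsection{Requesters with Several Neighbours}
With several neighbours, the measure may depend on a part of the network that the paid agents cannot influence. For an agent $u$ with $p(u)=r$, her \emph{context} $C(G,u)$ is the network obtained by deleting $D(u)\setminus\{u\}$ and all edges leaving $u$. We mark $u$ in it and identify isomorphic contexts. Given a context $C$ and a single-entry network $H$, form $C*H$ by deleting the requester of $H$, identifying her neighbour with the marked agent, and identifying the two sinks.

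\begin{lemma}\label{lem:context}
Let a mechanism be IR, SP and 2-CP on one of the three domains, and let $C$ be a context in that domain. Suppose that $C$ is unanswered or that the domain is $\mathcal T$. Then there is a unique measure $\mu_C$ such that, for every answered single-entry $H$ in the domain, the agents of $H$ receive in $C*H$ what the $\mu_C$-DGM pays them in $H$.
\end{lemma}
\begin{proof}
Each network $C*H$ belongs to the domain. Define a rule on single-entry networks by giving the agents of $H$ their rewards in $C*H$ if $H$ is answered, and zero otherwise. This rule is anonymous and IR. It also ignores backward invitations. On trees there are none, and for unanswered $C$ the networks $H$ and $C*H$ have the same critical agents and the same backward invitations.

Dominance among the agents of $H$ is the same in both networks. So an attack or merge that turns $H$ into $H'$ is also one that turns $C*H$ into $C*H'$. The corresponding inequality is inherited if $H'$ is answered, and follows from IR otherwise. Now apply Theorem~\ref{thm:main}.
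\end{proof}

On trees, this leads to a complete description. The \emph{branch} of a neighbour $u$ of $r$ is the single-entry network formed by $r$, $t$ and the subtree of $u$.

\begin{theorem}\label{thm:tree}
A mechanism on $\mathcal T$ is IR, SP and 2-CP if and only if it has the following form. Each context $C$ has a measure $\mu_C$ and a fee $\phi_C\in[0,\mu_C(\{1\})]$, with $\phi_C=0$ if $C$ is unanswered. For every $G$ and every $u\in s(r)$, with $C=C(G,u)$:
\begin{enumerate}
\item if the branch of $u$ is answered, it is paid by the $\mu_C$-DGM applied to that branch alone;
\item otherwise, $u$ receives $\phi_C$ and the rest of her branch receives nothing.
\end{enumerate}
\end{theorem}
\begin{proof}
(``$\Rightarrow$'') We have $G=C*H$, where $H$ is the branch of $u$. So Lemma~\ref{lem:context} gives the first item. Put $\phi_C=x_u(C)$. If $H$ is unanswered, then $u$ can turn $C*H$ into $C$ by withholding, and $C$ into $C*H$ by an attack. Hence she receives at least $\phi_C$, while her whole branch receives at most $\phi_C$. With IR, this proves the second item. Withholding in $C*L_n$ gives $\phi_C\le\int\alpha^{n-1}\,d\mu_C$, and the right-hand side tends to $\mu_C(\{1\})$.

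(``$\Leftarrow$'') IR is clear. A manipulation inside a branch does not change its context. If the branch is answered before and after, Theorem~\ref{thm:prop} applies. An unanswered branch stays unanswered, and only its first agent is paid the same fee. The remaining case is an attack that removes all answers from the branch. It gives zero to any attacker other than $u$. It gives $u$ the fee $\phi_C\le\mu_C(\{1\})$, which is at most her original reward $\int\alpha^{n-1}\,d\mu_C$.
\end{proof}

For directed graphs, call a mechanism \emph{frugal} if $x_u(G)=0$ whenever $p(u)=r$ and $u$ is not critical. Every path mechanism is frugal.

\begin{theorem}\label{thm:graph}
On any of the three domains, a mechanism is frugal, IR, SP and 2-CP if and only if there are measures $\mu_C$ such that every network $G$ with a critical agent is paid by the $\mu_{C(G,c_1)}$-DGM, and all other networks are unpaid. If frugality is dropped, the agents in $D(c_1)$ are still paid in this way.
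\end{theorem}
\begin{proof}
(``$\Rightarrow$'') Suppose $G$ has a critical agent. The context $C=C(G,c_1)$ is unanswered. By Lemma~\ref{lem:back}, no invitation leaves $D(c_1)$ in $G^\circ$, so $G^\circ=C*H$ for a single-entry $H$ with agent set $D(c_1)$ and the same critical agents. Lemma~\ref{lem:context} determines the rewards in $D(c_1)$, without using frugality.

In an answered network, every agent not covered so far lies in $D(u)$ for some non-critical $u$ with $p(u)=r$. Replace $D(u)$ by $u$ alone, and give her an edge to every vertex outside $D(u)$ that had an edge from $D(u)$. The $r$--$u$ paths and the paths from $r$ avoiding $u$ are unchanged. So frugality gives $u$ zero in the new network. She can recreate $G$ from it by an attack with $S=D(u)$. By SP and IR, nobody in $D(u)$ is paid in $G$.

(``$\Leftarrow$'') The rule is a mechanism by Lemma~\ref{lem:back}, and it is frugal and IR. As in Proposition~\ref{prop:sp}, a non-critical agent $u$ earns nothing by an attack or by a merge with $p(v)=u$. If $u$ is critical, such a manipulation changes only edges that start in $D(c_1)$ or at a new identity. Agents outside $D(c_1)$ keep their paths avoiding $D(c_1)$, and every other agent in the new network is dominated by $c_1$. If that network is answered, then $c_1$ is still its first critical agent and has the same context. Both networks are then paid by the same $\mu_C$-DGM, and Theorem~\ref{thm:prop} applies.
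\end{proof}

\subsection{Approximation of Collusion-proofness}\label{sec:acp}
We return to path mechanisms. The characterization gives their exact collusion ratios under 2-CP.

\begin{theorem}\label{thm:ratio}
Let a $\mu$-DGM be SIR, and let $\alpha^*$ be a point of $\supp\mu$ nearest to $1/2$. Then $\beta_m=1/h_m(\alpha^*)$ for all $m\ge1$, and
\[
\lim_{m\to\infty}\beta_m^{1/m}=\frac1{\max\{\alpha^*,1-\alpha^*\}}>1.
\]
In particular, the $(\alpha_\rho,\delta)$-DGM attains the bound of Theorem~\ref{thm:tc} for every $m$.
\end{theorem}
\begin{proof}
For a real number $\gamma\geq 0$,
\[
\gamma W_mf(a,b)-f(a,b)=\int(\gamma h_m(\alpha)-1)(1-\alpha)^a\alpha^b\,d\mu .
\]
By Lemma~\ref{lem:local}, $\beta_m\le\gamma$ if and only if $\gamma h_m\ge1$ on $\supp\mu$. By~\eqref{eq:h}, the minimum of $h_m$ there is $h_m(\alpha^*)$. SIR implies $A=\max\{\alpha^*,1-\alpha^*\}<1$, and $A^m\le h_m(\alpha^*)\le(m+1)A^m$ gives the limit. Finally, the $(\alpha_\rho,\delta)$-DGM has $x(j,n)=\rho x(j+1,n)$, so it is time-critical and $\rho$-SS.
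\end{proof}

To go below exponential growth, we must therefore allow pairs a small gain. We use rewards that decay polynomially in the path length, with a degree that grows with the depth.

\begin{mechanism}
Let $1\le K_1\le K_2\le\cdots$ and $\delta>0$. The \textbf{shifted power mechanism} is the path mechanism with
\[
x(j,n)=\frac{\delta}{(n+K_j)^j}.
\]
\end{mechanism}

\begin{proposition}\label{prop:power}
A shifted power mechanism is IC, SIR, BC, SP and $\rho$-SS for every $0<\rho<1$. It satisfies $\beta_m\le\sup_{j\ge1}(1+m/K_j)^j$. If $K_j=2^j/\epsilon$ with $0<\epsilon\le1$, then
\[
\ln\beta_m\le\min\big\{\epsilon m/2,\ 1+\log_2^2(m+1)\big\},
\]
and in particular $\beta_1\le1+\epsilon$.
\end{proposition}
\begin{proof}
The rewards are positive and nonincreasing in $j$, which gives SIR and $\rho$-SS. With $N=n+K_j$,
\[
x(j,n+1)+x(j+1,n+1)\le\frac{\delta}{(N+1)^j}\Big(1+\frac1{N+1}\Big)
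\le\frac{\delta}{(N+1)^j}\Big(1+\frac1N\Big)^j=x(j,n).
\]
So Proposition~\ref{prop:sp} gives SP, IC and BC. Keeping only the term $k=0$ in the definition of $\beta_m$ bounds each ratio by $x(j,n)/x(j,n+m)\le(1+m/K_j)^j$.

For $K_j=2^j/\epsilon$, the logarithm of this bound is $j\ln(1+\epsilon m2^{-j})\le\epsilon mj2^{-j}\le\epsilon m/2$. Let $L=\log_2(m+1)\ge1$. If $j\le L$, the logarithm is also at most $L\ln(1+m)\le L^2$. If $j>L$, it is at most $j2^{L-j}\le L+1\le L^2+1$. Lastly, $e^{\epsilon/2}\le1+\epsilon$.
\end{proof}

Letting the shifts grow faster matches Theorem~\ref{thm:poly} and closes the gap left in~\cite{zzz}.

\begin{theorem}\label{thm:frontier}
Let $\gamma_1,\gamma_2,\ldots$ be real numbers, each at least $1$. There is an SIR and SP path mechanism with $\beta_m\le\gamma_m$ for all $m$ if and only if $\gamma_m>1$ for all $m\ge2$ and one of the following holds:
\begin{enumerate}
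\item $\gamma_1=1$ and $\liminf_{m\to\infty}\gamma_m^{1/m}>1$;
\item $\gamma_1>1$ and $\lim_{m\to\infty}\log\gamma_m/\log m=\infty$.
\end{enumerate}
The mechanism can then be chosen to be also IC, BC and $\rho$-SS for every $0<\rho<1$.
\end{theorem}
\begin{proof}
(``$\Rightarrow$'') Theorem~\ref{thm:poly} gives $\gamma_m>1$ for $m\ge2$ and the limit in the second case. If $\gamma_1=1$, the mechanism is 2-CP. It is then a $\mu$-DGM by Theorem~\ref{thm:path}, and Theorem~\ref{thm:ratio} gives the first case.

(``$\Leftarrow$'') In the first case, $\kappa=\inf_{m\ge2}\gamma_m^{1/m}>1$. Take the DGM with $\alpha=\max\{1/\kappa,1/2\}$. It has $\beta_1=1$, and $\beta_m=1/h_m(\alpha)\le\alpha^{-m}\le\gamma_m$ for $m\ge2$. Theorem~\ref{thm:prop} gives the other properties.

In the second case, we choose the shifts $K_j$ in order, starting from $K_0=1$. For each $j$ there is $M_j$ such that $\gamma_m\ge(1+m)^j$ for all $m\ge M_j$. The finitely many remaining $\gamma_m$ all exceed $1$. So we can choose $K_j\ge K_{j-1}$ large enough that $(1+m/K_j)^j\le\gamma_m$ for all $m<M_j$. Since $K_j\ge1$, this inequality holds for $m\ge M_j$ as well. Now apply Proposition~\ref{prop:power}.
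\end{proof}

Shifted power mechanisms pay very little in the middle of long paths, and this is unavoidable. Taking $m=ka$ in~\eqref{eq:lower} gives $f(a,a)\le f(0,0)\beta_{ka}/(k+2)^a$ for every integer $k\ge1$. Hence $\beta_m^{1/m}\to1$ implies $f(a,a)^{1/a}\to0$.

\subsection{Cost Minimization}
The $(1/2,\delta)$-DGM was shown in~\cite[Theorem~5]{zzz} to be the cheapest time-critical path mechanism with the six properties and $x(1,1)=\delta$. Three properties suffice, time-criticality is not needed, and one path length already identifies the minimizer.

\begin{theorem}
Consider an IR, SP and 2-CP mechanism that pays $\delta>0$ on $L_1$. Suppose that it is a path mechanism, or that it is defined on the single-entry networks of a domain. Then its total reward on any network with $n\ge1$ critical agents is at least $n\delta/2^{n-1}$. Equality holds on some network with $n\ge3$ if and only if the mechanism is the $(1/2,\delta)$-DGM.
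\end{theorem}
\begin{proof}
By Theorem~\ref{thm:path} or Theorem~\ref{thm:main}, the mechanism is a $\mu$-DGM whose measure has mass $\delta$. Its total reward is $\int h_{n-1}\,d\mu\ge\delta h_{n-1}(1/2)=n\delta/2^{n-1}$. For $n\ge3$, the only minimizer of $h_{n-1}$ is $1/2$ by~\eqref{eq:h}. So equality holds exactly when $\mu$ is concentrated there.
\end{proof}

\section{Conclusion}\label{sec:con}
On single-entry networks, IR, SP and 2-CP force a mechanism to pay only the critical agents and to pay them by a mixture of DGMs. The same structure describes all such mechanisms on trees, up to a fee for unanswered branches, and all frugal ones on directed graphs. For SIR and SP path mechanisms, we also determined every achievable sequence of collusion bounds. Two questions remain. We have not classified the payments that a non-frugal mechanism on directed graphs can make to agents who are not dominated by a critical agent. Our characterizations also use arbitrarily long paths, and it would be interesting to find their counterparts when the path length has a known bound.

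\begin{thebibliography}{99}
\bibitem{cebrian} M.~Cebrian, L.~Coviello, A.~Vattani and P.~Voulgaris. Finding red balloons with split contracts: robustness to individuals' selfishness. In \emph{STOC}, pages 775--788, 2012.
\bibitem{chen22} H.~Chen, X.~Deng, Y.~Wang, Y.~Wu and D.~Zhao. Sybil-proof diffusion auction in social networks. arXiv:2211.01984, 2022.
\bibitem{chen13} W.~Chen, Y.~Wang, D.~Yu and L.~Zhang. Sybil-proof mechanisms in query incentive networks. In \emph{EC}, pages 197--214, 2013.
\bibitem{dnw} P.~Dubey, A.~Neyman and R.~J. Weber. Value theory without efficiency. \emph{Mathematics of Operations Research}, 6(1):122--128, 1981.
\bibitem{hausdorff} F.~Hausdorff. Summationsmethoden und Momentfolgen I. \emph{Mathematische Zeitschrift}, 9:74--109, 1921.
\bibitem{kr} J.~Kleinberg and P.~Raghavan. Query incentive networks. In \emph{FOCS}, pages 132--141, 2005.
\bibitem{lt} T.~Lengauer and R.~E. Tarjan. A fast algorithm for finding dominators in a flowgraph. \emph{ACM Transactions on Programming Languages and Systems}, 1(1):121--141, 1979.
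\bibitem{li} B.~Li, D.~Hao, D.~Zhao and T.~Zhou. Mechanism design in social networks. In \emph{AAAI}, 2017.
\bibitem{nath} S.~Nath, P.~Dayama, D.~Garg, Y.~Narahari and J.~Zou. Mechanism design for time critical and cost critical task execution via crowdsourcing. In \emph{WINE}, pages 212--226, 2012.
\bibitem{pickard} G.~Pickard, W.~Pan, I.~Rahwan, M.~Cebrian, R.~Crane, A.~Madan and A.~Pentland. Time-critical social mobilization. \emph{Science}, 334(6055):509--512, 2011.
\bibitem{tych} A.~Tychonoff. Ein Fixpunktsatz. \emph{Mathematische Annalen}, 111:767--776, 1935.
\bibitem{zzz} Yao Zhang, Xiuzhen Zhang and Dengji Zhao. Sybil-proof answer querying mechanism. In \emph{IJCAI}, pages 422--428, 2020. arXiv:2005.13224.
\bibitem{zt} Youjia Zhang and Pingzhong Tang. Collusion-proof and Sybil-proof reward mechanisms for query incentive networks. In \emph{AAAI}, 2023. arXiv:2302.06061.
\bibitem{zheng} J.~Zheng, X.~Ge, B.~Li and D.~Zhao. Sybil-proof mechanism for information propagation with budgets. arXiv:2405.14293, 2024.
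\end{thebibliography}

\end{document}
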